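\documentclass[prl,twocolumn]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{Storage beyond the Gardner bound in an engineered non-equilibrium spin-boson model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Harmonic modes coupled linearly to $N$ spins generate only pair interactions. Under thermal dynamics such a network stores at most about $2N$ random patterns exactly, however many modes it has. Here we prove that this limit disappears when loss and gain keep the modes out of equilibrium. With designed frequencies and couplings, and a weak, size-dependent drive, the Lindblad dynamics of the multi-mode spin-boson model recalls $P$ random patterns using at most $P^{1+\epsilon}$ modes, for any $\epsilon>0$ and $N\le P\le e^{cN}$. Recall succeeds from every cue with a small, $\epsilon$-dependent fraction of wrong spins, leaves a vanishing fraction of errors, and lasts for a time exponential in $N$. The recall time and the range of the parameters are polynomial in $P$. If they may be exponential in $N$, then $2P+3N$ modes give exact recall of any well-separated patterns. Conversely, at any drive strength, $M$ modes with polynomially bounded parameters and recall time store $O(M\ln (NM))$ random patterns with extensive basins. The constructions rest on an error bound for the effective rate equation that does not grow with time.
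\end{abstract}

\maketitle

\emph{Introduction---}
Photons in a multi-mode cavity and phonons in an ion chain mediate long-range interactions between spins. The resulting energy has the form of a Hopfield neural network (HNN) \cite{Hopfield}, which has motivated proposals to use these systems as associative memories \cite{Gopalakrishnan,Rotondo}. Fiorelli \emph{et al.} \cite{Fiorelli} asked whether the analogy survives when the modes suffer loss and gain. For a weak drive they derived, perturbatively, a rate equation in which the spin configuration enters only through a Hopfield energy difference. Simulations with fifty spins and two modes showed signs of retrieval. A retrieval transition was later established for a fixed number of modes in the mean-field scaling \cite{Carollo}.

A central question is whether such a driven-dissipative memory can store more than its thermal counterpart. Cavity dynamics can enlarge basins of attraction \cite{Marsh21}, and a recent experiment uses the naturally occurring minima of a small spin glass as memories \cite{Marsh25}. For prescribed random patterns, however, the capacities reported for these systems are at most linear in the number of spins. In a replica calculation for an open quantum HNN, the coherent drive only lowers the optimal capacity \cite{Bodeker}.

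In this work we show that, once its frequencies and couplings are treated as adjustable, the model of Ref.~\cite{Fiorelli} has a capacity governed by the number of \emph{modes}. This capacity can be any power of the number of spins, or exponential in it. We give explicit storage rules, prove that they work for the full Lindblad evolution, and prove an upper bound which they nearly attain. The reason for the gain is simple. The energy needed to flip a spin can encode the state of many other spins, and a non-equilibrium set of modes can respond to that energy in an arbitrary way.

\emph{Storage capacity: known limits---}
Consider configurations $\sigma\in\{\pm1\}^N$ with a pair energy
\begin{equation}\label{energy}
E(\sigma)=-\frac14\sum_{i\ne j}J_{ij}\sigma_i\sigma_j .
\end{equation}
We write $\sigma^i$ for $\sigma$ with spin $i$ reversed, $\Delta_i=E(\sigma^i)-E(\sigma)=\sigma_i\sum_{j\neq i}J_{ij}\sigma_j$, and $d(\cdot,\cdot)$ for the Hamming distance. Patterns $\xi^1,\dots,\xi^P$ are called \emph{random} if all their entries are independent fair signs. Hebb's rule retrieves about $0.14N$ of them \cite{Amit}. No choice of $J$ makes more than $(2+o(1))N$ of them strict local minima \cite{Cover,Gardner}.

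Larger capacities are known with many-body interactions or nonlinear hidden units \cite{Krotov,Demircigil}, and for specially structured patterns \cite{Chaudhuri}. Neurons with a non-monotonic response also improve the capacity \cite{Morita}. The model below has only linear couplings to harmonic modes, and its response has to be derived from the microscopic dynamics.

\emph{Spin-boson model with loss and gain---}
Following Ref.~\cite{Fiorelli}, we take $N$ spins and $M$ modes with Hamiltonian
\begin{equation}\label{ham}
\hat H=\sum_\mu\omega_\mu\hat a^\dagger_\mu\hat a_\mu+\sum_{i,\mu}g_{i\mu}\hat\sigma^z_i(\hat a_\mu+\hat a^\dagger_\mu)+\Omega\sum_i\hat\sigma^x_i
\end{equation}
and Lindblad jump operators $\sqrt{\gamma_\mu}\,\hat a_\mu$ and $\sqrt{\kappa_\mu}\,\hat a^\dagger_\mu$. The net damping is $\eta_\mu=\gamma_\mu-\kappa_\mu>0$, and the occupation of an uncoupled mode is $n_\mu=\kappa_\mu/\eta_\mu$. We call a choice of all parameters a \emph{device}. It is \emph{$K$-bounded}, with $K\ge2$, if
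\[
N,\ M,\ |\omega_\mu|,\ |g_{i\mu}|,\ \gamma_\mu,\ 1/\eta_\mu,\ |\Omega|\ \le K .
\]

At $\Omega=0$ the spins are frozen and the modes settle into a displaced thermal state $\rho_\sigma$. Presenting the \emph{cue} $\sigma$ means starting from $\ket\sigma\!\bra\sigma\otimes\rho_\sigma$ with the drive on. We denote by $\av{F}_t$ the mean of a function $F$ of the spins, measured in the $z$ basis at time $t$. No measurement is made before that time.

Fix $\delta>0$. A device \emph{recalls} a set of patterns in time $T$ with error $u$ if, for every pattern $\xi$ and every cue within distance $\delta N$ of it,
\begin{equation}\label{recall}
\av{d(\cdot,\xi)}_t\le u\qquad\text{for all }\ T\le t\le e^{cN}T .
\end{equation}
Here $c>0$ does not depend on $N$. For $u=1/N$ the measurement returns exactly $\xi$ with probability at least $1-1/N$.

\emph{Capacity out of equilibrium---}
Let $h$ be the binary entropy in bits. Call the patterns \emph{separated} if the $2P$ words $\pm\xi^\nu$ have mutual distances at least $2\delta_*N$. For $\delta_*<1/4$, random patterns are separated with high probability when $P\le e^{cN}$ and $c$ is small.

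\begin{theorem}\label{lower}
Fix $0<\delta<\delta_*<1/4$ and $b>1/[1-h(2\delta)]$. There are $c,C>0$ such that the following hold for large $N$.

(a) If $N\le P\le e^{cN}$, then with probability $1-o(1)$ a set of $P$ random patterns is recalled by a $K$-bounded device with
\[
M\le P^b,\qquad K,T\le P^C,\qquad u=CN/\ln P .
\]

(b) Any $P$ separated patterns are recalled with $u=1/N$ and $M,K,T\le(NP)^C$.

(c) Any $P$ separated patterns are recalled with
\[
M=2P+3N,\qquad K,T\le e^{CN},\qquad u=1/N .
\]

In these devices all frequencies are positive, and every mode has $\kappa_\mu/\gamma_\mu\in\{0,1/2\}$.
\end{theorem}

The exponent $b$ can be taken arbitrarily close to one by choosing $\delta$ small. For exponentially many patterns, the resources in (c) are also polynomial in $P$.

Our upper bounds hold under much weaker notions of success. Fix $0<\delta_0\le\delta/4$ with $2h(\delta_0)<h(\delta/4)$. A pattern is \emph{roughly retrieved} at time $t$ if every cue within distance $\delta N$ gives an outcome within distance $\delta_0N$ with probability at least $3/4$. It is \emph{exactly retrieved} if the outcome equals the pattern with that probability.

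\begin{theorem}\label{upper}
Fix $0<\delta<1/4$, $\delta_0$ as above, and $\alpha>2$. There is a constant $C$ such that each statement below holds for $P$ random patterns with probability $1-o(1)$ as $N\to\infty$.

(a) If $P\ge CM\ln K$, no $K$-bounded device with $M$ modes roughly retrieves all patterns at a common time $t\le K$.

(b) No Markov dynamics of the spins that preserves a Gibbs measure $\propto e^{-\beta E}$, with $0\le\beta<\infty$ and $E$ of the form \eqref{energy}, retrieves all patterns exactly if $P\ge\alpha N$, or roughly if $P\ge CN^2$.
\end{theorem}

Part (a) does not require a weak drive. The first half of (b) is the Cover--Gardner bound.

Together the theorems locate the capacity $P_{\max}$ when $K$ and $T$ are limited to a sufficiently large fixed power of $M$. For $N^b\le M\le e^{cN}$,
\begin{equation}
\lfloor M^{1/b}\rfloor\le P_{\max}\le CM\ln M .
\end{equation}
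When $M$ grows exponentially at a small rate, the lower bound improves to $(1/2-o(1))M$, and the capacity is determined up to a factor $O(\ln M)$. The thermal bounds, by contrast, do not depend on $M$.

\emph{Effective dynamics at long times---}
A memory must work for times much longer than those covered by a finite order of perturbation theory. We therefore need a long-time version of the rate equation of Refs.~\cite{Fiorelli,Fiorelli2}. Set
\[
\lambda_\mu=\eta_\mu/2-i\omega_\mu,\qquad s_{i\mu}=2g_{i\mu}/|\lambda_\mu|,
\]
and let $s_\mu\in\mathbb R^N$ have components $s_{i\mu}$. The induced couplings are $J_{ij}=\sum_\mu\omega_\mu s_{i\mu}s_{j\mu}$ for $i\ne j$, and the spin-flip rates are
\begin{align}
W_i(\sigma)&=2\Omega^2\,\re\!\int_0^\infty\! e^{i\Delta_it-\sum_\mu s_{i\mu}^2\psi_\mu(t)}\,dt,\label{rate}\\
\psi_\mu&=(2n_\mu+1)\big(\tfrac12\eta_\mu t+\re\phi_\mu\big)+i\,\im\phi_\mu,\nonumber
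\end{align}
with $\phi_\mu=-(\bar\lambda_\mu/\lambda_\mu)(1-e^{-\lambda_\mu t})$. Coherences between configurations decay at the rate
\[
\Gamma(\sigma,\sigma')=\tfrac18\sum_\mu\eta_\mu(2n_\mu+1)\,[s_\mu\cdot(\sigma-\sigma')]^2 .
\]
Write $\nabla_iF(\sigma)=F(\sigma^i)-F(\sigma)$. A pair of real functions $(F,V)$ is \emph{admissible} if $V>0$, $|\nabla_iF|\le V$ and $V(\sigma^i)\le2V(\sigma)$ for all $i,\sigma$.

\begin{theorem}\label{reduction}
There is an absolute constant $C_0$ with the following property. Let a $K$-bounded device satisfy $\Gamma(\sigma,\sigma')\ge1/K$ whenever $d(\sigma,\sigma')\in\{1,2\}$. Let $0<\varepsilon\le1$, $0<\Omega\le\varepsilon^2K^{-C_0}$ and $t_0=\Omega^{-1/2}$. Then for every cue and every admissible pair,
\begin{align}
|\av F_t-\av F_0|&\le\varepsilon\av V_0,&&t\le t_0,\label{early}\\
\Big|\frac{d\av F_t}{dt}-\sum_i\av{W_i\nabla_iF}_t\Big|&\le\varepsilon\Omega^2\av V_t,&&t\ge t_0 .\label{late}
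\end{align}
\end{theorem}

The weight $V$ may vary exponentially across configuration space. The theorem can thus control exponentially rare escapes from a basin.

We say that a device \emph{runs the rates} $r_i(\sigma)\ge0$ \emph{with accuracy $\varepsilon$ and clock $\tau$} if there is $t_0\le\tau$ such that, for all cues and admissible pairs, Eq.~\eqref{early} holds and
\begin{equation}\label{runs}
\Big|\tau\frac{d\av F_t}{dt}-\sum_i\av{r_i\nabla_iF}_t\Big|\le\varepsilon\av V_t,\qquad t\ge t_0 .
\end{equation}

\emph{Resonances and programmable rates---}
Suppose that all modes have the same small damping $\eta$, that the $\omega_\mu$ are positive integers, and that the $J_{ij}$ are integers. For a given spin $i$, let $Z^+_\mu$ and $Z^-_\mu$ be independent Poisson variables with means $(n_\mu+1)s_{i\mu}^2$ and $n_\mu s_{i\mu}^2$. They count the quanta emitted and absorbed in a flip. Put $X=\sum_\mu\omega_\mu(Z^+_\mu-Z^-_\mu)$ and $Z=\sum_\mu(Z^+_\mu+Z^-_\mu)$. Then $W_i=4\Omega^2R_i/\eta+O(\Omega^2)$, where
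\begin{equation}\label{R}
R_i(\sigma)=\E\left[\frac{\mathbf 1\{X=-\Delta_i(\sigma)\}}{Z+\E Z}\right].
\end{equation}
This is a damped form of the familiar Poissonian sideband structure \cite{Ingold}.

If all $n_\mu$ followed a Bose law at one temperature, exchanging $Z^+$ and $Z^-$ would give detailed balance, $R_i(\sigma)=e^{-\beta\Delta_i}R_i(\sigma^i)$. Theorem~\ref{upper}(b) would then apply to these rates. We use instead hot ``carrier'' modes with $n_\mu=1$ at a high frequency $B$, together with cold modes with $n_\mu=0$. A flip that releases energy $x$ can emit a cold quantum of frequency $x$. A flip that costs energy $x$ can absorb a carrier quantum and emit a cold one of frequency $B-x$, as in a three-level maser \cite{Scovil}. The two rates are thus set independently. If, moreover, the couplings of a spin are distinct powers of two, then $\Delta_i$ determines the relative orientation of each of its neighbors. This leads to the following result.

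\begin{theorem}\label{universal}
Consider a graph on the $N$ spins with degrees between $1$ and $k$. Let $r_i(\sigma)=r_i(-\sigma)\in[0,1]$ depend only on spin $i$ and its neighbors. For $0<\varepsilon\le1$, some $K$-bounded device with $M\le N+2^{k+2}$ runs these rates with accuracy $\varepsilon$ and clock $\tau$, where $K,\tau\le(2^kN/\varepsilon)^C$ and $C$ is absolute.
\end{theorem}

Conditioning a flip on its neighbors through the resonance frequency is an old idea \cite{Lloyd}, which is also used with structured reservoirs \cite{Debecker}. The closest result known to us is that of Stahl, Lake and Khemani \cite{Stahl}, who simulate probabilistic cellular automata with a fixed Hamiltonian and two heat baths. Theorem~\ref{universal} obtains a universality of this kind within the microscopic model \eqref{ham}, with no additional spins.

\emph{Pattern retrieval---}
For parts (a) and (b) of Theorem~\ref{lower}, each spin watches $k=O(\ln(NP))$ neighbors in an expander graph. If they resemble exactly one stored word, the spin relaxes to its value in that word. This combines look-up-table neurons \cite{Wong} with the expansion argument used for error-correcting codes \cite{Sipser}. All spins share the same $O(2^k)$ cold modes, and the table of spin $i$ is written in its couplings to them.

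For part (c), each word $\zeta=\pm\xi^\nu$ has its own cold mode, coupled to the spins with $\zeta_i=+1$. Modulo $B$, its frequency is the word itself, read as a number in base five. A flip close to $\zeta$ is detuned from this mode by the erroneous digits, and a ladder of weakly coupled modes makes up the difference. Every error costs two further quanta, so the weight of a word falls exponentially with its distance from the current state. The exponential kernel of dense associative memories \cite{Demircigil} thus appears as a multi-quantum sideband weight. Complete proofs are given in the Supplemental Material.

\emph{Conclusions---}
We have shown that a spin-boson system with loss and gain can store far more prescribed patterns than thermal dynamics in its own energy landscape permits. With designed parameters, its capacity is close to linear in the number of modes. The spins evolve almost classically in our devices, and the advantage comes from the imbalance between hot and cold modes. The price is spectral resolution and a drive that weakens with size. We make no claim about degenerate modes with Hebbian couplings. It remains open whether, for fixed $\delta$ and subexponential $P$, $O(P)$ modes suffice with polynomial resources, and how much can be stored at a drive independent of $N$.

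\onecolumngrid
\newpage
\begin{center}
\textbf{\large Supplemental Material}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Validity of the rate equation}

In this section we prove Theorem~\ref{reduction}. We write $x\lesssim y$ for $|x|\le K^Cy$ with an absolute constant $C$, and call a function of $t\ge0$ \emph{short} if it is $\lesssim\exp(-t/K^C)$. The constant $C_0$ is chosen last. At $\Omega=0$ the evolution is Gaussian in each spin block. The drive is a bounded perturbation that commutes with the mode operators. Hence all moments of the modes remain finite, which justifies the differentiations below.

\emph{Moments.} Let $\hat n=\hat a^\dagger_\mu\hat a_\mu$ and $\hat f=\sum_ig_{i\mu}\hat\sigma^z_i$, and drop the index $\mu$. The adjoint generator maps $\hat n^2$ to
\[
-2\eta\hat n^2+(\gamma+3\kappa)\hat n+\kappa+i\hat f\,[(2\hat n+1)\hat a-\hat a^\dagger(2\hat n+1)] .
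\]
By Cauchy--Schwarz, $y=1+\tr\,\hat n^2\rho$ obeys $\dot y\le-2\eta y+K^Cy^{3/4}$. Since $y(0)\lesssim1$, every $K$-bounded device satisfies
\begin{equation}\label{moments}
\tr\,(\hat a^\dagger_\mu\hat a_\mu)^2\rho(t)\lesssim1\qquad(t\ge0),
\end{equation}
whatever the strength of the drive.

\emph{Undriven evolution.} Let $\rho_{\sigma\sigma'}=\bra\sigma\rho\ket{\sigma'}$, $p_\sigma=\tr\rho_{\sigma\sigma}$, $f_\mu=\sum_ig_{i\mu}\sigma_i$ and $f'_\mu=\sum_ig_{i\mu}\sigma'_i$. Let $U_t$ be the adjoint of the $\Omega=0$ evolution of the block $(\sigma,\sigma')$. Its generator is that of the free damped modes plus the map $A\mapsto i\sum_\mu[f'_\mu(\hat a_\mu+\hat a_\mu^\dagger)A-f_\mu A(\hat a_\mu+\hat a_\mu^\dagger)]$. As in Ref.~\cite{Fiorelli}, we apply it to displacement operators $D(z)=\exp\sum_\mu(z_\mu\hat a^\dagger_\mu-\bar z_\mu\hat a_\mu)$. The Weyl relations give $U_tD(z)=G(t)D(z(t))$, where
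\begin{equation}\label{weyl}
\dot z_\mu=-\lambda_\mu z_\mu-i(f_\mu-f'_\mu),\qquad
\frac{\dot G}{G}=\sum_\mu\Big[-\eta_\mu(n_\mu+\tfrac12)|z_\mu|^2+i(f_\mu+f'_\mu)\,\re z_\mu\Big],\qquad G(0)=1 .
\end{equation}
In particular $|G|\le1$. Taking $\sigma'=\sigma$ and $t\to\infty$ yields
\[
\chi_\sigma(z):=\tr D(z)\rho_\sigma=\exp\sum_\mu\Big[-(n_\mu+\tfrac12)|z_\mu|^2+2if_\mu\re(z_\mu/\lambda_\mu)\Big].
\]

Now let $d(\sigma,\sigma')\in\{1,2\}$ and $|z(0)|\lesssim1$. Then $|z(t)|\lesssim1$, and $z_\mu(t)$ tends to $z^\infty_\mu=-i(f_\mu-f'_\mu)/\lambda_\mu$. Using $|z_\mu(t)|^2\ge\frac12|z^\infty_\mu|^2-|z_\mu(0)-z^\infty_\mu|^2e^{-\eta_\mu t}$, we find
\[
|G(t)|\le\min\{1,\,e^{K^C-\Gamma t/2}\}\le e^{1-\Gamma t/(2K^C)} .
\]
So $G$ is short for these blocks.

For the block $(\sigma,\sigma^i)$, define the short function $w_{\sigma,i}(t)=\tr[(U_t1)\rho_\sigma]=G(t)\chi_\sigma(z(t))$. Here $z_\mu=-2i\sigma_ig_{i\mu}v_\mu$ with $v_\mu=(1-e^{-\lambda_\mu t})/\lambda_\mu$. For each mode we have the identities $|v|^2+\eta\int_0^t|v|^2=2\re\int_0^tv$ and $\int_0^tv=(t-v)/\lambda$. They show that a mode contributes
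\[
-4g_i^2(2n+1)\,\re\frac{t-v}{\lambda}+i(f^2-f'^2)\frac{\omega t}{|\lambda|^2}+4ig_i^2\,\im\frac v\lambda
\]
to $\ln w_{\sigma,i}$. The middle terms sum to $i\Delta_it$, and the other two equal $-s_{i\mu}^2\psi_\mu$. Thus $w_{\sigma,i}$ is the integrand of Eq.~\eqref{rate}.

\emph{Weighted estimates.} We use Duhamel's formula,
\begin{equation}\label{duhamel}
\tr A\rho_{\sigma\sigma'}(t)=\tr(U_tA)\rho_{\sigma\sigma'}(0)-i\Omega\sum_j\int_0^t\tr\Big[(U_sA)\big(\rho_{\sigma^j\sigma'}-\rho_{\sigma\sigma'^j}\big)(t-s)\Big]ds,
\end{equation}
and the following consequence of $\rho\ge0$:
\begin{equation}\label{cs}
|\tr A\rho_{\sigma\sigma'}|^2\le p_{\sigma'}\,\tr A^\dagger A\rho_{\sigma\sigma}\le\|A\|^2p_\sigma p_{\sigma'} .
\end{equation}
For numbers indexed by $\sigma$, put $\|x\|_V=\sum_\sigma V(\sigma)|x_\sigma|$, and let $\Phi(t)=\av V_t$. Flipping a bounded number of fixed spins in the index changes this norm by at most a constant factor.

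Let $y_{\sigma,i}=\tr\rho_{\sigma\sigma^i}$. Then $\dot p_\sigma=-2\Omega\sum_i\im y_{\sigma,i}$, and therefore
\begin{equation}\label{current}
\frac{d\av F_t}{dt}=\Omega\sum_{\sigma,i}\nabla_iF(\sigma)\,\im y_{\sigma,i}.
\end{equation}
By Eq.~\eqref{cs}, both $\|\dot p\|_V$ and $d\av F_t/dt$ are $\lesssim\Omega\Phi$. Hence $\Phi(t')\le e^{K^C\Omega|t-t'|}\Phi(t)$ for all $t,t'$. For large $C_0$ this gives $|\av F_t-\av F_0|\lesssim\Omega^{1/2}\Phi(0)$ when $t\le t_0$, which proves Eq.~\eqref{early}. It also shows that the convolution of $\Phi$ with any of the short functions below is $\lesssim\Phi(t)$.

Let $|z|\lesssim1$, where $z$ may depend on $\sigma$, and let $\sigma'$ be $\sigma$ with one or two fixed spins flipped. We claim that
\begin{equation}\label{two}
\|\tr D(z)\rho_{\sigma\sigma'}(t)\|_V\lesssim\Omega\Phi(t),\qquad
\|\tr D(z)\rho_{\sigma\sigma}(t)-\chi_\sigma(z)p_\sigma(t)\|_V\lesssim\Omega\Phi(t).
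\end{equation}
The first bound follows from Eqs.~\eqref{duhamel} and \eqref{cs}, because the initial term vanishes and $\|U_sD(z)\|$ is short.

For the second bound, apply Eq.~\eqref{duhamel} to the diagonal block with $A=D(z)-\chi_\sigma(z)$. Stationarity of $\rho_\sigma$ makes the initial term vanish, and it gives
\[
U_sA=G(s)\,[D(z(s))-\chi_\sigma(z(s))],\qquad|z(s)|\lesssim e^{-s/(2K)} .
\]
We bound the weighted norm of the integrand in two ways. Since $\|U_sA\|\le2$, it is $\lesssim\Phi(t-s)$. Next, write $D(z(s))=e^{iY}$ and use $|e^{iY}-1|^2\le Y^2$ and $|1-\chi_\sigma(z(s))|\lesssim|z(s)|$. By Eqs.~\eqref{moments} and \eqref{cs}, each trace in the integrand is $\lesssim e^{-s/(2K)}$. As $\sum_\sigma V(\sigma)\le4^N\min V\le4^N\Phi$, the weighted norm is also $\lesssim4^Ne^{-s/(2K)}\Phi(t-s)$. The geometric mean of the two bounds, with exponents $1-1/N$ and $1/N$, is $\lesssim e^{-s/(2KN)}\Phi(t-s)$. This kernel is short, and Eq.~\eqref{two} follows.

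\emph{The current.} Apply Eq.~\eqref{duhamel} to $y_{\sigma,i}$, with $A=1$. The terms with $j\ne i$ involve blocks at distance two. By the first bound in Eq.~\eqref{two}, their weighted norm is $\lesssim\Omega^2\Phi(t)$. In the term $j=i$ we use the second bound, together with the fact that exchanging the two block indices replaces $U_s1$ by its adjoint. Up to an error $\lesssim\Omega^2\Phi(t)$ in the weighted norm,
\[
y_{\sigma,i}(t)\simeq i\Omega\int_0^t\Big[w_{\sigma,i}(s)\,p_\sigma(t-s)-\overline{w_{\sigma^i,i}(s)}\,p_{\sigma^i}(t-s)\Big]ds .
\]
Replacing $p(t-s)$ by $p(t)$ adds an error of the same size, since $\|\dot p\|_V\lesssim\Omega\Phi$ and $w$ is short. For $t\ge t_0$ so does extending the integral to infinity, since $e^{-t_0/K^C}\lesssim t_0^{-2}=\Omega$. We obtain
\[
\big\|2\Omega\,\im y_{\sigma,i}-W_i(\sigma)p_\sigma+W_i(\sigma^i)p_{\sigma^i}\big\|_V\lesssim\Omega^3\Phi(t).
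\]
Inserting this into Eq.~\eqref{current} proves Eq.~\eqref{late} for large $C_0$. \qed

\section{Design of the rates}

We first justify Eq.~\eqref{R}, and then show how to prescribe $J$ and the resonances independently.

\begin{lemma}\label{lines}
Let all $\omega_\mu$ be positive integers, let $\Delta_i$ be an integer, and let $\eta_\mu=\eta$ with $0<2\eta\,\E Z\le1$. Then $|W_i-4\Omega^2R_i/\eta|\le17\Omega^2$.
\end{lemma}

\begin{proof}
We have $|-\bar\lambda_\mu/\lambda_\mu-1|=\eta/|\lambda_\mu|\le\eta$. Replacing $\phi_\mu$ by $1-e^{-\lambda_\mu t}$ therefore changes the exponent in Eq.~\eqref{rate} by at most $2\eta\,\E Z$. After this replacement,
\[
\psi_\mu=(2n_\mu+1)(1+\eta t/2)-e^{-\eta t/2}\big[(n_\mu+1)e^{i\omega_\mu t}+n_\mu e^{-i\omega_\mu t}\big].
\]
By the Poisson generating function, the integrand becomes $\E\exp[i(\Delta_i+X)t-\eta(Z+\E Z)t/2]$. Its modulus is at most $e^{-\eta t\E Z/2}$, so the replacement changes the integral by at most $2(e^{2\eta\E Z}-1)/(\eta\E Z)\le8$.

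The real part of the new integral is $\E[y/(y^2+(\Delta_i+X)^2)]$, where $y=\eta(Z+\E Z)/2$. The event $X=-\Delta_i$ contributes $2R_i/\eta$. Elsewhere $|\Delta_i+X|\ge1$, and the contribution lies between $0$ and $\E y\le1/2$.
\end{proof}

\begin{lemma}\label{assembly}
Let $J$ be a symmetric integer matrix with zero diagonal, and $B$ a positive integer with $\|J\|\le B/2$. Let auxiliary modes be given, with $\omega_\mu\in\{1,\dots,B\}$, $n_\mu\in\{0,1\}$ and
\begin{equation}\label{weak}
\sum_{\mu\ \mathrm{aux}}\omega_\mu|s_\mu|^2\le B/4 .
\end{equation}
Add $N$ carrier modes with $\omega_\mu=B$ and $n_\mu=1$, whose vectors $s_\mu$ are the columns of $S^{1/2}$, where
\[
S=I+\frac1B\Big(J-\sum_{\mu\ \mathrm{aux}}\omega_\mu s_\mu s_\mu^T\Big).
\]
Then the induced couplings are $J_{ij}$. For any $R_*,\varepsilon\in(0,1]$, one can choose a common damping $\eta$ and a drive $\Omega$ so that the device is $K$-bounded and runs the rates $R_i/R_*$ with accuracy $\varepsilon$ and clock $\tau$. Here $K,\tau\le(2MB/(\varepsilon R_*))^C$, with $C$ absolute.
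\end{lemma}

\begin{proof}
The spectrum of $S$ lies in $[1/4,3/2]$, so the square root exists. Summing over all modes gives $\sum_\mu\omega_\mu s_\mu s_\mu^T=BI+J$, as required. The carriers alone give $\Gamma(\sigma,\sigma')\ge3\eta/8$ for $\sigma\ne\sigma'$. Also $S_{ii}\in[3/4,1]$ and $1\le\E Z\le4B$.

Set $\eta=\varepsilon R_*/(8NB)$, $\kappa_\mu=n_\mu\eta$, $\gamma_\mu=(n_\mu+1)\eta$ and $g_{i\mu}=|\lambda_\mu|s_{i\mu}/2$. Lemma~\ref{lines} applies. So does Theorem~\ref{reduction}, with $K$ of the stated size and $\Omega=\varepsilon^2K^{-C_0}$. Put $\tau=\eta/(4\Omega^2R_*)$, which exceeds $t_0$ since $C_0$ may be taken large. The left side of Eq.~\eqref{runs} is then at most $(\varepsilon+17N)\Omega^2\tau\av V_t\le\varepsilon\av V_t$.
\end{proof}

In this device the total numbers of carrier quanta emitted and absorbed by spin $i$ are Poisson variables with means $2S_{ii}$ and $S_{ii}$.

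\begin{proof}[Proof of Theorem~\ref{universal}]
By Vizing's theorem, the edges can be given colors $\ell_{ij}\in\{0,\dots,k\}$ that are distinct at each vertex. Put $J_{ij}=2^{\ell_{ij}}$ on edges, $J_{ij}=0$ otherwise, and $B=2^{k+2}$. The row sums give $\|J\|<B/2$.

The integer $x=-\Delta_i(\sigma)$ is a signed sum of distinct powers of two. It satisfies $0<|x|<B/2$ and determines $\sigma_i\sigma_j$ for every neighbor $j$. Hence $r_i(\sigma)=\tilde r_i(x)$ for some function $\tilde r_i$, which we set to zero at values that do not occur.

Let $Y_+,Y_-$ be independent Poisson variables with means $2$ and $1$. Define the positive absolute constants
\[
\alpha_+=\E\,\frac{\mathbf 1\{Y_+-Y_-=0\}}{4+Y_++Y_-},\qquad
\alpha_-=\E\,\frac{\mathbf 1\{Y_+-Y_-=-1\}}{4+Y_++Y_-}.
\]
For every integer $x$ with $0<|x|<B/2$, introduce one auxiliary mode with
\[
\omega_x=x\bmod B,\qquad n_x=0,\qquad s_{ix}=\big[R_*\,\tilde r_i(x)/\alpha_{\mathrm{sign}\,x}\big]^{1/2}.
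\]
Take $R_*=c\,\varepsilon/(NB^2)$ with a small absolute constant $c$. Then Eq.~\eqref{weak} holds. The mean number of cold quanta is $O(BR_*)$, and so $S_{ii}=1+O(BR_*)$ and $\E Z=3+O(BR_*)$.

We evaluate Eq.~\eqref{R} at $x=-\Delta_i$ according to the number of cold quanta. With none, $X$ is a multiple of $B$ and there is no resonance. With exactly one, the quantum must belong to mode $x$, and the net carrier emission must be $0$ if $x>0$ and $-1$ if $x<0$. This contributes $s_{ix}^2[\alpha_{\mathrm{sign}\,x}+O(BR_*)]$. Two or more cold quanta have probability $O(B^2R_*^2)$. Thus
\[
R_i/R_*=r_i+O(B^2R_*),
\]
and $\sum_i|R_i/R_*-r_i|\le\varepsilon/2$ for small $c$. Lemma~\ref{assembly}, applied with accuracy $\varepsilon/2$, completes the proof.
\end{proof}

\section{Recall time and memory lifetime}

From now on $N$ is large, and the constants $c,C$ may depend on the fixed parameters of the theorems. The next lemma reduces recall to a drift condition on the classical rates.

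\begin{lemma}\label{drift}
Fix $0<\delta<\delta_1<1$, and let a device run the rates $r_i$ with accuracy $\varepsilon=1/(100N)$ and clock $\tau$. Let $0\le u_0\le\delta N/8$. Suppose that, whenever $d=d(\sigma,\xi)\le\delta_1N$,
\begin{equation}\label{driftcond}
2\sum_{i:\,\sigma_i=\xi_i}r_i(\sigma)-\sum_{i:\,\sigma_i\ne\xi_i}r_i(\sigma)\le u_0-\frac d4 .
\end{equation}
Then the device recalls $\xi$ in time $T=N\tau$ with error $4u_0+1/(2N)$.
\end{lemma}

\begin{proof}
Let $L=\lfloor(\delta_1-\delta)N/3\rfloor$ and $d_1=\lceil\delta N\rceil+L$, so that $d_1+L\le\delta_1N$. Define
\[
v(m)=2^{\max\{0,\,L-|m-d_1|\}},\qquad F=\sum_{m=1}^{\min\{d,\,d_1+L\}}v(m),\qquad V=2v(d).
\]
This pair is admissible. We claim that $\sum_ir_i\nabla_iF+\varepsilon V\le N$ everywhere. For $d\le d_1+L$, Eq.~\eqref{driftcond} bounds the left side by $(u_0+2\varepsilon-d/4)v(d)$. This is negative if $d\ge\delta N$, and otherwise $v(d)=1$. For $d>d_1+L$ we have $\nabla_iF=0$ and $V=2$. The claim follows.

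At the cue $F\le N$ and $V=2$. Equations~\eqref{early} and \eqref{runs} therefore give $\av F_t\le N(2+t/\tau)$. Since $F\ge2^L$ when $d\ge d_1$, there is a $c>0$ with
\begin{equation}\label{escape}
\Pr\nolimits_t(d\ge d_1)\le2^{-L}N(2+t/\tau)\le e^{-cN}\qquad\text{for }t\le e^{cN}T .
\end{equation}

Now take $F=\min\{d,d_1\}$ and $V=1$. The drift $\sum_ir_i\nabla_iF$ is at most $u_0-F/4$ when $d<d_1$, and at most zero otherwise. For $t_0\le t\le e^{cN}T$ we get
\[
\tau\frac{d\av F_t}{dt}\le-\frac14\av F_t+u_0+\varepsilon+Ne^{-cN}.
\]
For $t\ge T$ in this range it follows that $\av F_t\le Ne^{-(N-1)/4}+4(u_0+\varepsilon+Ne^{-cN})$. Finally, $\av d_t\le\av F_t+Ne^{-cN}$ by Eq.~\eqref{escape}.
\end{proof}

\section{Storage with polynomial resources}

Here we prove parts (a) and (b) of Theorem~\ref{lower}. We use the following known result \cite{Gap}. There is an absolute $C_1\ge1$ such that, for large $N$ and even $k$ with $4\le k\le N/2$, some simple $k$-regular graph on $N$ vertices has an adjacency matrix of norm at most $C_1\sqrt k$ on the vectors orthogonal to the constants. The complete graph, with $k=N-1$, has this property too. Let $\partial i$ be the set of neighbors of $i$. Applying the norm bound to the indicator of a set $\mathcal E$ gives, for $y>0$,
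\begin{equation}\label{mixing}
\#\Big\{i:\ \Big|\frac{|\partial i\cap\mathcal E|}{k}-\frac{|\mathcal E|}{N}\Big|\ge y\Big\}\le\frac{C_1^2|\mathcal E|}{ky^2}.
\end{equation}
In both applications below, $k\to\infty$ with $N$.

\emph{The rule.} Fix $\delta<\delta_1<\theta$. A word $\zeta\in\{\pm\xi^\nu\}$ is a \emph{candidate} for spin $i$ if it differs from $\sigma$ on at most $\theta k$ sites of $\partial i$. Put $r_i(\sigma)=1$ if there is exactly one candidate $\zeta$ and $\zeta_i\ne\sigma_i$. Otherwise put $r_i(\sigma)=0$. These rates satisfy the hypotheses of Theorem~\ref{universal}, which we apply with $\varepsilon=1/(100N)$.

For a pattern $\xi$, let $\mathcal A(\xi)$ be the set of spins $i$ for which some other word differs from $\xi$ on at most $2\theta k$ sites of $\partial i$. Suppose that $d=d(\sigma,\xi)\le\delta_1N$. By Eq.~\eqref{mixing}, at most $d/4$ spins have more than $\theta k$ wrong neighbors. For every other spin, $\xi$ is a candidate. Such a spin has rate zero if it is correct, and rate one if it is wrong and lies outside $\mathcal A(\xi)$. The left side of Eq.~\eqref{driftcond} is thus at most
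\[
\frac d2-\Big(\frac{3d}4-|\mathcal A(\xi)|\Big)=|\mathcal A(\xi)|-\frac d4 .
\]
It remains to choose the graph so that $u_0=|\mathcal A(\xi)|$ is small for all patterns.

\emph{Part (a).} Choose $\theta\in(\delta,1/4)$ such that $a=b[1-h(2\theta)]-1$ is positive. Let $k$ be the largest even integer with $2^{k+3}\le P^b$. Then $2^k>P^b/32$ and $M\le N+2^{k+2}\le P^b$. Also $k\le N/2$ if $c$ is small. By Hoeffding's inequality, and again for small $c$, with probability $1-o(1)$ all words have mutual distances at least $(\theta+1/4)N$. Call this event $\mathcal G$.

Condition on one pattern $\xi$. For each other pattern $\xi^\nu$, let $Y_\nu$ count the pairs $(\zeta,i)$, with $\zeta=\pm\xi^\nu$, for which $d(\zeta,\xi)\ge(\theta+1/4)N$ but $\zeta$ and $\xi$ differ on at most $2\theta k$ sites of $\partial i$. The word $-\xi$ does not contribute to $\mathcal A(\xi)$, so on $\mathcal G$ we have $|\mathcal A(\xi)|\le\sum_\nu Y_\nu$.

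The $Y_\nu$ are independent. Equation~\eqref{mixing} with $y=1/4-\theta$ bounds each of them by $Y_*=CN/k$. The binomial tail bound gives
\[
\sum_\nu\E Y_\nu\le2PN\,2^{-k[1-h(2\theta)]}\le64NP^{-a}.
\]
With $m=\lceil3/a\rceil$, Chernoff's inequality yields
\[
\Pr\Big(\sum_\nu Y_\nu\ge mY_*\Big)\le\Big(\frac{e\sum_\nu\E Y_\nu}{mY_*}\Big)^m\le(CkP^{-a})^m\le P^{-2}.
\]
A union bound shows that, with probability $1-o(1)$, all patterns satisfy $|\mathcal A(\xi)|\le CN/\ln P$. This is below $\delta N/8$ for large $N$. Lemma~\ref{drift} and Theorem~\ref{universal} now give part (a).

\emph{Part (b).} Choose $\theta\in(\delta,\delta_*)$, and relabel the vertices of the graph by a uniform random permutation. Each $\partial i$ is then a uniform $k$-subset of the other $N-1$ sites. Two words differ on at least $2\delta_*N-1$ of those sites. By Hoeffding's inequality for sampling without replacement, they differ on at most $2\theta k$ sites of $\partial i$ with probability at most $e^{-ck}$.

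Take the smallest even $k$ with $4NP^2e^{-ck}<1$. Some relabeling then makes every $\mathcal A(\xi)$ empty. If this $k$ exceeds $N/2$, use the complete graph instead, for which every $\mathcal A(\xi)$ is empty by separation. In both cases $2^k\le(NP)^C$. Lemma~\ref{drift} with $u_0=0$ gives part (b). \qed

\section{Storage with two modes per pattern}

We now prove part (c) of Theorem~\ref{lower}. Number the spins $0,\dots,N-1$, and write $[y]=\sum_jy_j5^j$ for a finite integer sequence $y$.

\begin{lemma}\label{digits}
If $y'\in\{0,\pm1,\pm2\}^N$ and $[y]\equiv[y']\pmod{5^N}$, then $\sum_j|y_j|\ge\sum_j|y'_j|$.
\end{lemma}

\begin{proof}
The congruence provides integer carries $k_0=0,k_1,\dots,k_N$ with $y_j+k_j=y'_j+5k_{j+1}$ for $j<N$. Since $|y'_j|\le2$,
\[
|y_j|+|k_j|\ge|y'_j+5k_{j+1}|\ge|y'_j|+|k_{j+1}| .
\]
Summing over $j<N$ proves the claim.
\end{proof}

\emph{The device.} Fix $\delta_1\in(\delta,\delta_*)$ and a constant $q\in(0,1)$, to be chosen small. Set $q_*=q^{2\delta_*N}$. We apply Lemma~\ref{assembly} with $J_{ij}=5^i+5^j$ for $i\ne j$, with $B=5^{3N}$, and with two families of auxiliary modes.
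\begin{itemize}
\item Ladder modes $\ell=0,\dots,2N-1$ have $\omega_\ell=5^\ell$, $n_\ell=1$ and $s_{i\ell}=\sqrt q$ for all $i$.
\item Word modes $\zeta\in\{\pm\xi^\nu\}$ have $\omega_\zeta=[\zeta]\bmod B$, $n_\zeta=0$ and $s_{i\zeta}=\sqrt{q_*}\,(1+\zeta_i)/2$.
\end{itemize}
Including the carriers, there are $2P+3N$ modes. The frequency $\omega_\zeta$ is nonzero because $[\zeta]\equiv\pm1\pmod5$. We have $\|J\|\le2N5^N\le B/2$. The sum in Eq.~\eqref{weak} is at most $N5^{2N}+BNPq_*$. Since $P\le2^N$, this is below $B/4$ when $q$ is small.

Fix a spin $i$ and put $\tilde\sigma=-\sigma_i\sigma$. The energy released by the flip is
\begin{equation}\label{address}
-\Delta_i=[\tilde\sigma]+m5^i,\qquad m=1+\sum_{j\ne i}\tilde\sigma_j,\qquad|m|\le N .
\end{equation}
Expand $m5^i$ in base five with digits in $\{0,\pm1,\pm2\}$. The expansion uses only powers below $5^{2N}$, and the absolute values of its digits sum to at most $\Lambda=2\log_5N+4$. In what follows, $d=d(\sigma,\xi)\le\delta_1N$ for a pattern $\xi$.

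\emph{Wrong spins.} If $\sigma_i=-\xi_i$, the word $\zeta=\xi_i\xi$ has $\zeta_i=1$, so its mode is coupled to spin $i$. It lies at distance $d$ from $\tilde\sigma$. By Eq.~\eqref{address}, the following process is resonant. One quantum is emitted into mode $\zeta$, and one carrier quantum is absorbed if $[\zeta]<0$. The remainder $[\tilde\sigma-\zeta]+m5^i$ is supplied by at most $2d+\Lambda$ ladder quanta, at most four per mode. No other quanta occur.

Each ladder quantum carries a Poisson weight of at least $q$. The exponential normalizations, the factorials and the denominator in Eq.~\eqref{R} together cost a factor of at most $e^{C_2N}$, where $C_2$ is absolute. Therefore
\[
R_i\ge R_*:=e^{-C_2N}q^{2(\delta_*+\delta_1)N+\Lambda}.
\]

\emph{Correct spins.} If $\sigma_i=\xi_i$, then $\tilde\sigma$ lies at distance $d$ from the word $-\xi_i\xi$, whose mode is not coupled to spin $i$. By separation, each of the $P$ coupled words has distance at least $2\delta_*N-d$ from $\tilde\sigma$.

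Reduce the resonance condition modulo $5^N$, which removes the carriers, and apply Lemma~\ref{digits}. A resonance with exactly one word quantum, in mode $\zeta$, needs at least $2d(\tilde\sigma,\zeta)-\Lambda\ge2\delta_*N-\Lambda$ ladder quanta. A resonance with no word quantum needs at least $N-\Lambda\ge4\delta_*N-\Lambda$ of them.

The number of ladder quanta is Poisson with mean $6Nq$. By the exponential Markov inequality, it is at least $y$ with probability at most $e^{6N}q^y$. The number of word quanta is an independent Poisson variable with mean $Pq_*$. The denominator in Eq.~\eqref{R} is at least one, so
\[
R_i\le e^{6N}q^{4\delta_*N-\Lambda}+Pq_*\,e^{6N}q^{2\delta_*N-\Lambda}+(Pq_*)^2\le3e^{8N}q^{4\delta_*N-\Lambda}.
\]
It follows that
\[
R_i/R_*\le3e^{(8+C_2)N}q^{2(\delta_*-\delta_1)N-2\Lambda}\le e^{-N},
\]
provided that $q$ is a small enough constant and $N$ is large.

The rates $r_i=R_i/R_*$ are thus at least one for wrong spins and at most $e^{-N}$ for correct ones. Equation~\eqref{driftcond} holds with $u_0=2Ne^{-N}$. Since $M$, $B$ and $1/R_*$ are at most $e^{CN}$, Lemmas~\ref{assembly} and \ref{drift} give part (c). \qed

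\section{Upper bounds on the capacity}

Finally we prove Theorem~\ref{upper}. Let $\vol(y)=2^{N[h(y)+o(1)]}$ be the size of a Hamming ball of radius $yN$, for $0<y<1/2$. We use the following averaging fact. If a set has at most $m$ points in every ball of radius $yN$, then its density in $\{\pm1\}^N$ is at most $m/\vol(y)$.

\emph{Part (a).} A $K$-bounded device and a time $t\le K$ are specified by at most $6NM$ real numbers, which range over a convex subset of a cube of side $2K$. We first show that, for each cue, $\rho(t)$ is $K^C$-Lipschitz in these numbers in trace norm.

The generator $\mathcal L$ is linear in the parameters and at most quadratic in the mode operators. By Eq.~\eqref{moments} and Cauchy--Schwarz, each of its terms maps $\rho(s)$ to an operator of trace norm at most $K^C$. The same bound holds for the derivatives of $\rho_\sigma$ with respect to its occupations and displacements, which are given by terms of the same form. These occupations and displacements are themselves $K^C$-Lipschitz in the parameters. The claim follows from $\|\dot\rho\|_1\le K^C$ and from the contraction estimate for two devices,
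\[
\|\rho(t)-\rho'(t)\|_1\le\|\rho(0)-\rho'(0)\|_1+\int_0^t\|(\mathcal L-\mathcal L')\rho(s)\|_1\,ds .
\]

Hence there is a net of at most $K^{CNM}$ devices and times that approximates every other one, for all cues at once, to within $1/8$ in every outcome probability. For a point of the net, call $\xi$ \emph{good} if every cue within distance $\delta N$ gives an outcome within distance $\delta_0N$ of $\xi$ with probability greater than $1/2$. If a device roughly retrieves all patterns at a common time, then all of them are good for one point of the net.

Two good points in a ball of radius $\delta N$ share its center as a cue. Their target balls must intersect, so their distance is at most $2\delta_0N\le\delta N/2$. The good points therefore have density at most $\vol(\delta/2)/\vol(\delta)\le e^{-cN}$. The probability that all $P$ random patterns are good for some point of the net is at most $K^{CNM}e^{-cNP}$. This tends to zero when $P$ exceeds a large constant times $M\ln K$.

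\emph{Part (b).} Let $\pi\propto e^{-\beta E}$ be invariant, and let $\mathcal B_y$ be the ball of radius $yN$ around a pattern $\xi$.

Exact retrieval and invariance give $\pi(\xi)\ge\frac34\pi(\mathcal B_\delta)$. So $\xi$ is a strict local minimum of $E$. In particular, for a fixed spin $i$, every pattern satisfies $\xi^\nu_i\sum_{j\ne i}J_{ij}\xi^\nu_j>0$. Condition on the entries with $j\ne i$. By Cover's bound \cite{Cover}, linear forms on $\mathbb R^{N-1}$ produce at most $2\sum_{m\le N-2}\binom{P-1}{m}$ strict sign vectors on $P$ given points. For $P\ge\alpha N$ this is a vanishing fraction of the $2^P$ equally likely vectors $(\xi_i^\nu)_\nu$.

Rough retrieval gives $\pi(\mathcal B_\delta)\le2\pi(\mathcal B_{\delta_0})$. Call $\sigma$ a \emph{peak} if at most $2\vol(\delta_0)$ configurations within distance $\delta N/2$ of it have weight at least $\pi(\sigma)$. The last inequality shows that a maximizer of $\pi$ on $\mathcal B_{\delta_0}$ is a peak. A ball of radius $\delta N/4$ contains at most $2\vol(\delta_0)$ peaks, as one sees by considering its lightest peak. The points within distance $\delta_0N$ of a peak thus have density at most
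\[
2\vol(\delta_0)^2/\vol(\delta/4)\le e^{-cN}.
\]
The set of peaks depends only on the signs of the differences $\beta E(\sigma)-\beta E(\sigma')$. These are at most $4^N$ linear forms in fewer than $N^2$ variables $\beta J_{ij}$. Their hyperplane arrangement has at most $e^{CN^3}$ faces, and so there are at most that many sets of peaks. The probability that all patterns lie within distance $\delta_0N$ of one such set is at most $e^{CN^3-cNP}$. This tends to zero when $P$ exceeds a large constant times $N^2$. \qed

\end{document}
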